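# An Exponential Saving from the Sub-Optimality Gap in Unsupervised Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In unsupervised reinforcement learning, an agent explores once without rewards and later plans for the rewards it is given. Wu, Braverman and Yang showed that a sub-optimality gap $\rho$ yields a quadratic saving in the accuracy $\epsilon$, for tabular environments and a reward chosen independently of the data. We show that in large state spaces the gap yields an *exponential* saving once rewards are revised in response to the returned policies. We consider low-rank Markov decision processes with unknown features and arbitrary rewards. Without a gap, serving $N$ adaptively designed rewards requires $\Omega(\sqrt N/\epsilon)$ episodes. With a gap, we serve them with $\propto\widetilde{O}(\log N/(\rho^2\epsilon))$ episodes, regardless of the number of states. We prove a lower bound $\Omega(\log(1+\rho^2\sqrt N)/(\rho^2\epsilon))$, so this rate is nearly optimal in $N$, $\rho$ and $\epsilon$ jointly once $N\ge\rho^{-5}$. Rewards fixed in advance need only $\propto\widetilde O(\log N/(\rho\epsilon))$ episodes, so adaptivity costs a factor $1/\rho$. With known features and resets to visited states, the costs of the gap and of the accuracy add rather than multiply.

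## 1 INTRODUCTION

*Unsupervised exploration* separates data collection from task specification in reinforcement learning (RL). Two kinds of guarantee have been studied. *Task-agnostic exploration* (TAE) serves rewards chosen independently of the data, at a cost logarithmic in their number (Zhang et al., 2020). *Reward-free exploration* (RFE) serves all rewards at once, and pays an extra factor of the number of states (Jin et al., 2020). Wu et al. (2022) asked whether benign tasks are cheaper. For tabular Markov decision processes (MDPs), they proved that a sub-optimality gap $\rho$ improves the rate from $\propto\widetilde O(1/\epsilon^2)$ to $\propto\widetilde O(1/(\rho\epsilon))$.

A main motivation for this paradigm is that rewards are designed by trial and error. In large state spaces, neither guarantee supports that use.

**An Example.** A robot records camera trajectories once. An engineer writes a reward model on images, obtains a policy from the recorded data, inspects it, and revises the reward model. From the second round on, the reward depends on the data, so TAE guarantees do not apply. RFE over all functions of images would require learning the distribution of images in total variation, which is infeasible.

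**Open Problem.** Lower bounds from adaptive data analysis show that the risk of overfitting is real: over a large domain, $N$ adaptive queries require $\Omega(\sqrt N)$ samples (Steinke and Ullman, 2015). Those bounds place no gap condition on the queries. This leaves the following question.

> *Does a sub-optimality gap allow one exploration phase to serve exponentially many adaptively designed rewards?*

**A Case Study on Multi-Armed Bandit.** Suppose each arm emits a rich outcome, and each task scores the outcomes so that sub-optimal arms lose at least $\rho$. Pull each arm $O(\log(N/\delta)/\rho^2)$ times, treating the number of arms as a constant. For each task, return the first arm within $\rho/2$ of the empirical best. With high probability this is the first optimal arm. The answers then reveal nothing about the data, and adaptivity is harmless.

This argument breaks down in RL for two reasons. Rarely reached states cannot be solved exactly. Moreover, a learned representation is wrong at some states, and the agent cannot tell which. At such a state, a reward with a large true gap can look like a near-tie to the planner. The action returned there exposes the planner's estimation error, even if no trajectory ever visits that state.

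**Our Contributions.** We answer the question positively for low-rank MDPs with unknown features. The rewards are arbitrary, and no model class is assumed for the distribution of observations. The table shows the dependence of the number of episodes on $N$, $\rho$ and $\epsilon$.

| Rewards | No gap | Gap $\rho$ |
|---|---|---|
| $N$, fixed in advance | $\widetilde O(\log N/\epsilon^2)$ | $\widetilde O(\log N/(\rho\epsilon))$ |
| $N$, adaptively designed | $\Omega(\sqrt N/\epsilon)$ | $\widetilde\Theta(\log N/(\rho^2\epsilon))$ for $N\ge\rho^{-5}$ |
| all at once | unbounded as the state space grows | unbounded as the state space grows |

The main result is the middle entry of the last column (Theorems 1 and 2). The upper bound uses the gap as *evidence about the representation*. A near-tie contradicts the promised gap, so it refutes every feature map under which the estimate at that state would be reliable. We arrange that each near-tie refutes half of the remaining feature maps. All but a few of the planner's answers can then be reproduced without its data.

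We also extend the fast rate for fixed rewards to unknown features (Theorem 3), and show that resets remove the product of $1/\rho^2$ and $1/\epsilon$ (Theorem 4). Our results are statistical. The main algorithm is not computationally efficient, and we do not optimize its polynomial factors.

**Notations.** We write $[H]=\{1,\dots,H\}$, and $[z]_0^1$ for the projection of $z$ onto $[0,1]$. The symbol $\widetilde O$ hides polylogarithmic factors, but never a factor $\log N$. As in Wu et al. (2022), $\propto$ indicates that parameters not displayed are treated as constants. A *signed sum* of a list is a linear combination with coefficients in $\{-1,0,1\}$. All ties and unspecified choices are resolved by fixed orderings.

## 2 PROBLEM SETUP

**Low-Rank MDP.** The environment has a finite but arbitrarily large state set $\mathcal S$, actions $[A]$, horizon $H$, initial state $x_1$, and unknown kernels $\mathbb P_h$. The agent knows a finite class $\Phi$ of maps $\phi:\mathcal S\times[A]\to\mathbb R^d$ with $\|\phi(x,a)\|_2\le1$. For each $h$ there are unknown $\phi_h^*\in\Phi$ and $\mu_h:\mathcal S\to\mathbb R^d$ such that
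$$
\mathbb P_h(y\mid x,a)=\langle\phi_h^*(x,a),\mu_h(y)\rangle,\qquad \Big\|\sum_y\mu_h(y)v(y)\Big\|_2\le\sqrt d\quad\text{for all }v:\mathcal S\to[0,1].
$$
This model includes tabular, block and linear MDPs.

**Sub-Optimality Gap.** A reward is any collection of functions $r_h:\mathcal S\times[A]\to[0,1]$ with $\sum_h\|r_h\|_\infty\le1$. Rewards bounded by one per step reduce to this case after division by $H$. Let $V_h^*$, $Q_h^*$ and $V_h^\pi$ be the usual value functions, and put $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$.

Following Wu et al. (2022), a reward *has gap* $\rho\in(0,1]$ if every $\mathrm{gap}_h(x,a)$ is zero or at least $\rho$. Ties are allowed. The planning error of a policy is
$$
V_1^*(x_1)-V_1^\pi(x_1)=\sum_{h=1}^H\mathbb E_\pi\,\mathrm{gap}_h(x_h,a_h).\tag{1}
$$

**Adaptively Designed Rewards.** The agent first runs at most $K$ episodes without rewards. Then, for $t=1,\dots,N$, a *designer* reveals a reward $r^t$, and the agent returns a Markov policy $\pi^t$ without further interaction.

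The designer may know the true kernels and have unlimited computing power. It sees every earlier returned policy in full, but not the agent's stored data. At most $L$ of its rewards may fail to have gap $\rho$. The basic case is $L=0$.

## 3 A SAMPLE-EFFICIENT ALGORITHM

Fix an integer $n\ge1$ and put $\zeta=1/n$. Let $m$ be the least positive integer with $2^m>(1+2mn)^d$, so that $d\le m=O(d\log(2dn))$. Let $\mathcal W$ be a $\zeta$-net inside the Euclidean ball of radius $\sqrt d$, of size at most $(3\sqrt d\,n)^d$. We use the following finite classes.

- $\mathcal F_\phi=\{\langle\phi,w\rangle:w\in\mathcal W\}$ and $\mathcal F=\bigcup_{\phi\in\Phi}\mathcal F_\phi$.
- $\mathcal F^\circ=\{[f+\zeta]_0^1:f\in\mathcal F\}$.
- $\mathcal U$ consists of the differences of two signed sums, each of at most $m$ members of $\mathcal F$.
- The *tests* are the functions $\psi_u(x)=\max_a u(x,a)^2/M$ for $u\in\mathcal U$, where $M=4m^2d$. They take values in $[0,1]$.

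Set
$$
T=Hm,\qquad q=1+\tfrac1H,\qquad \iota=(2m+2)\log(3|\mathcal F|)+\log\tfrac{16HT}{\delta},\qquad \xi=\tfrac{2H\iota}{n}.
$$
Given $K$, we take the largest $n$ with $2HT^2n\le K$. If there is none, our bounds are trivial.

**Exploration.** A *batch* for policies $\bar\pi^1,\dots,\bar\pi^k$ contains $n$ separate episodes for each pair $(i,h)$. Each such episode follows $\bar\pi^i$ to step $h$, takes a uniform action, and records $(x,a,y)=(x_h,a_h,x_{h+1})$. Write $\hat\nu_h[g]=\frac1n\sum g(x,a,y)$, summing over the records for step $h$, and let $\nu_h[g]$ be its expectation. Both measures have total mass $k$.

A *candidate* consists of a target step $\bar h$, a test $\psi$, and functions $f_1,\dots,f_{\bar h-1}\in\mathcal F^\circ$. Put $v_{\bar h}=\psi$, and $v_h=\max_af_h(\cdot,a)$ for $h<\bar h$. The candidate is *plausible* if, for all $h<\bar h$ and $f'\in\mathcal F^\circ$,
$$
\hat\nu_h[\mathbf 1_Bf_h]\le q^2\,\hat\nu_h[\mathbf 1_B\,v_{h+1}(y)]+5\xi,\qquad B=\{(x,a):f_h(x,a)>q^4f'(x,a)\}.\tag{2}
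$$

> **Algorithm 1 (Exploration).** Choose any $\bar\pi^1$. For $k=1,\dots,T$:
> 1. Collect a fresh batch for $\bar\pi^1,\dots,\bar\pi^k$.
> 2. Search for a plausible candidate with $v_1(x_1)>110\,\hat\nu_{\bar h}[\psi]+1210AH\xi$.
> 3. If there is none, or if $k=T$, leave the loop. Otherwise let $\bar\pi^{k+1}$ be greedy for the candidate's functions.
>
> From the last batch, define the seminorms $\|u\|_h=(\hat\nu_h[\max_au(x,a)^2])^{1/2}$. Then collect one more batch for the same policies, called the *holdout*.

Only the holdout must be hidden. Our guarantees hold even if the designer sees all exploration policies and all other trajectories.

**Planning.** For a reward $r$, run fitted value iteration on the holdout. Starting from $\hat V_{H+1}=0$, compute
$$
\hat f_h\in\arg\min_{f\in\mathcal F}\sum_{\text{records for step }h}\big(f(x,a)-\hat V_{h+1}(y)\big)^2,\qquad \hat V_h=\big[\max_a(r_h+\hat f_h)(\cdot,a)\big]_0^1.\tag{3}
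$$
The *greedy rule* maximizes $r_h+\hat f_h$. Releasing it for every task would leak the holdout, so Algorithm 2 releases it only a few times. Set
$$
J=H\big\lceil m+(L+1)(1+\log_2|\Phi|)\big\rceil,\qquad \lambda=(J+1)\log(2NH|\mathcal F|)+\log\tfrac2\delta,
$$
$$
\kappa=\sqrt{2640AH^2M\iota},\qquad \eta=12H\kappa^2\sqrt{Td\lambda/n}.
$$

For each step, the planner keeps a *dictionary* $G_h$ of functions, initially empty, and a *pool* $\Phi_h$ of feature maps, initially $\Phi$. Let $\langle G_h\rangle$ be the set of signed sums of $G_h$. A map $\phi\in\Phi$ *vouches for* a state $x$ if
$$
\max_a|u(x,a)-u'(x,a)|\le\frac\rho{16}\quad\text{whenever }u,u'\in\langle G_h\rangle\cup\mathcal F_\phi\text{ and }\|u-u'\|_h\le2(m+2)\eta.\tag{4}
$$
A state is *trusted* if at least half of the pool vouches for it. These notions do not depend on the current reward.

For a function $g$, let $\Delta_g(x,a)=\max_{a'}(r_h+g)(x,a')-(r_h+g)(x,a)$. The *rounded rule* $\pi_g$ plays the first action with $\Delta_g(x,a)\le\rho/2$ at trusted states, and action $1$ elsewhere.

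> **Algorithm 2 (Planning).** For each new reward, compute (3). For each $h$, apply the first case that holds.
> 1. *New direction.* If no $g\in\langle G_h\rangle$ has $\|\hat f_h-g\|_h\le(m+1)\eta$, append $\hat f_h$ to $G_h$ and output the greedy rule. Otherwise fix such a $g$.
> 2. *Near-tie.* If $\Delta_g(x,a)\in[\rho/4,3\rho/4]$ for some trusted $x$ and some $a$, pick one such $x$. Delete from the pool all maps that vouch for it, and refill the pool with $\Phi$ if it becomes empty. Output the greedy rule.
> 3. *Regular case.* Output $\pi_g$.

We call an occurrence of case 1 or case 2 an *update*.

## 4 THEORETIC RESULTS

### 4.1 Upper and Lower Bounds

Below, $\mathsf C$ denotes a fixed polynomial in $d$, $A$, $H$ and $\log(2|\Phi|K/\delta)$. It does not depend on $|\mathcal S|$.

**Theorem 1 (An upper bound for adaptive rewards).** *For every low-rank MDP and every designer, Algorithms 1 and 2 satisfy the following with probability at least $1-\delta$. For all $t\le N$, with gaps computed under $r^t$,*
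$$
\sum_{h=1}^H\Pr\nolimits_{\pi^t}\big\{\mathrm{gap}_h(x_h,a_h)\ge\rho\big\}\le \mathsf C\,\frac{(L+1)\log(2N)}{\rho^2K}.
$$
*In particular, the right-hand side bounds the planning error for every reward that has gap $\rho$.*

**Theorem 2 (A lower bound for adaptive rewards).** *There is an absolute constant $c>0$ with the following property. Let $N\ge3600$, $\rho\in(0,1/32]$ and $\epsilon\in(0,1/33]$. There are a finite state set and one known feature map, with $d=H=3$ and $A=2$, such that for every agent using*
$$
K\le c\,\frac{\log(1+\rho^2\sqrt N)}{\rho^2\epsilon}
$$
*episodes, some stationary kernel and some designer with $L=0$ force a planning error above $\epsilon$ with probability at least $3/4$.*

**Theorem 3 (An upper bound for fixed rewards).** *Fix $N$ rewards independently of the data. Run Algorithm 1, and answer each reward with the greedy rule of (3). With probability at least $1-\delta$, every planning error is at most $\sqrt{\mathsf C\log(2N)/K}$. For a reward with gap $\rho$, it is also at most $\mathsf C\log(2N)/(\rho K)$.*

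**Remark 1.** Taking $\rho\le N^{-1/4}$ in Theorem 2 gives $K=\Omega(\sqrt N/\epsilon)$. At constant accuracy, $K$ episodes therefore serve only $O(K^2)$ adaptive tasks without a gap. With a constant gap, Theorem 1 shows that they serve $\exp(K/\mathrm{polylog}\,K)$ tasks, for fixed $d,A,H,|\Phi|,\delta$.

**Remark 2.** If $N\ge\rho^{-5}$, then $\rho^2\sqrt N\ge N^{1/10}$, and Theorem 2 gives $\Omega(\log N/(\rho^2\epsilon))$. This matches Theorem 1. Comparing with Theorem 3, the rate $1/(\rho\epsilon)$ of Wu et al. (2022) extends to unknown features, but adaptivity increases it by a factor $1/\rho$.

**Remark 3.** An agent that serves all rewards with gap $\rho$ at once also serves every adaptive sequence of them. Letting $N\to\infty$ in Theorem 2 shows that no such agent has a sample complexity independent of $|\mathcal S|$.

**Proof Sketch of Theorem 1.** Algorithm 1 ensures that a function in $\mathcal U$ which is small on the data is small under every policy. Its comparisons are multiplicative, so the additive error in mean square is $\propto\widetilde O(1/K)$. This makes (3) accurate for any fixed reward.

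Both kinds of update are rare. All Bellman backups lie in one $d$-dimensional space, so there are fewer than $m$ new directions per step. A near-tie halves the pool, and it cannot delete $\phi_h^*$ when the reward has gap $\rho$.

In the regular case, the output equals a rule that can be defined from the true kernel without using the holdout. The whole interaction is therefore determined by a short record of the updates. A union bound over these records covers every reward the designer can produce. Appendix A gives the proof.

**Proof Sketch of Theorem 2.** A decision state is reached with probability $\Theta(\epsilon)$, so the agent sees $n=O(\epsilon K)$ outcomes from it. Each task asks for the sign of a mean. A fingerprinting attack identifies the agent's samples from the way its answer changes with that mean.

The gap forbids means close to zero, and the agent would like to confine all of this change to the forbidden interval. With $n$ samples, an $e^{-O(n\rho^2)}$ fraction of the change must occur outside it. The attack therefore succeeds once $N\gg n^2e^{O(n\rho^2)}$. Appendix B gives the proof.

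### 4.2 Comparison with a Local Simulator

Wu et al. (2022) attribute the factor $1/\epsilon$ to states that are hard to reach, and remove it with a simulator for all states. A weaker tool is a *local simulator*. It draws from $\mathbb P_h(\cdot\mid x,a)$ only if $x$ has already been observed at step $h$. A rare state must still be found, but it need not be found again for each sample.

**Theorem 4 (MDP with a local simulator).** *Suppose the maps $\phi_h^*$ are known and $L=0$. With a local simulator,*
$$
\widetilde O\Big(\frac{d^3H^3\log(2N)}{\rho^2}+\frac{d^2H^2}{\epsilon}\Big)
$$
*transitions, collected without rewards, suffice to make all $N$ planning errors at most $\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C. Theorem 2 also has known features, so the two theorems separate local simulators from ordinary episodic access.

## 5 ADDITIONAL DISCUSSIONS

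**The Gap Parameter.** Exploration does not use $\rho$, $N$ or $L$, and the planner of Theorem 3 does not use $\rho$. Algorithm 2 can be given the target accuracy in place of the gap. One runs it with the smallest $\rho$ that makes the bound of Theorem 1 at most $\epsilon$, which covers every larger gap.

**Rewards Without a Gap.** Some polynomial dependence on $L$ is necessary. Apply Theorem 2 with $N=L$ and a tiny gap parameter. Its proof forces a mistake on a task whose own gap is at least $1/16$, unless $K=\Omega(\sqrt L/\epsilon)$. We do not determine the optimal power of $L$.

**Lenient Error.** Wu et al. (2022) relate the gap assumption to a *lenient* error, which forgives actions with small gaps. The two notions differ exponentially for adaptive rewards. By the preceding argument, forgiving all gaps below $1/16$ still requires $\Omega(\sqrt N/\epsilon)$ episodes. Assuming that no such gaps exist reduces the cost to $\propto\widetilde O(\log N/\epsilon)$.

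**Limitations.** The state set in Theorem 2 is exponentially large in $N$. The theorem therefore concerns guarantees that are uniform over state spaces, and smaller state spaces may allow better rates. Our bounds also do not match when $N\ll\rho^{-4}$. Finally, $\mathsf C$ has large degree, and our algorithm searches over function classes and states.

## 6 RELATED WORKS

**Unsupervised RL.** The closest work is Wu et al. (2022). For adversarial rewards, their bound acquires a further factor $|\mathcal S|$. Li et al. (2024), Ridel and Cohen (2026) and Chen and Zhang (2026) give sharp tabular rates for reward families fixed in advance.

For low-rank MDPs, Agarwal et al. (2020) handle all rewards by assuming a small class for $\mu_h$, which we do not have. The model-free methods of Modi et al. (2024), Chen et al. (2022) and Mhammedi et al. (2023) avoid that assumption. They treat a fixed reward or a restricted reward class, at rates no faster than $1/\epsilon^2$. We know of no earlier guarantee that is logarithmic in the number of adaptively designed rewards and independent of the state space.

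Our exploration uses global optimism in the style of Jin et al. (2021). Converting regression error into a fast rate through a gap follows Farahmand (2011) and Hu et al. (2021).

**Adaptive Data Analysis.** The union bound over short records is due to Dwork et al. (2015) and Blum and Hardt (2015). Roth and Roughgarden (2010) answer most queries from a version space that shrinks on the remaining ones. General mechanisms that support exponentially many queries pay a power of the logarithm of the domain size (Bassily et al., 2016), and this is necessary (Lyu and Talwar, 2025). Huh (2026) avoids that cost by assuming a density bound against a known distribution. We leave the distribution of observations unrestricted and use the gap instead.

Our lower bound builds on fingerprinting codes (Tardos, 2008) and on the masked interactive attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015). Its gap-free case is essentially theirs. The new part is an attack that respects a gap and gives the sharp dependence on $\rho$ and $N$.

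**Other Tools.** The pool uses the halving principle (Littlestone, 1988). Abstaining at untrusted states is in the spirit of Li et al. (2008). Lemma 6 uses a barycentric spanner (Awerbuch and Kleinberg, 2008). Local simulators have been studied for supervised RL by Li et al. (2021), Yin et al. (2022) and Mhammedi et al. (2024), and Theorem 4 adapts the core-set approach of that literature.

## 7 CONCLUSION

A sub-optimality gap lets one exploration phase serve exponentially many adaptively designed rewards, even when the representation must be learned. For many tasks, the optimal rate in large state spaces is $\propto\widetilde\Theta(\log N/(\rho^2\epsilon))$. Adaptivity thus costs a factor $1/\rho$ with a gap, and a power of $N$ without one.

## A PROOF OF THE UPPER BOUNDS (THEOREMS 1 AND 3)

**Preliminaries.** Define the seminorm
$$
\|u\|_{*,h}=\sup_\pi\big(\mathbb E_\pi\max_au(x_h,a)^2\big)^{1/2}.
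$$
For every $v:\mathcal S\to[0,1]$, the backup $\mathbb P_hv$ is uniformly within $\zeta$ of a member of $\mathcal F_{\phi_h^*}$. Hence some $f\in\mathcal F^\circ$ satisfies $\mathbb P_hv\le f\le\mathbb P_hv+2\zeta$. We call it the *upper approximant* of $\mathbb P_hv$. Since $m\le\iota$, we also have $H\zeta\le T\zeta\le\xi/2$.

**Lemma 1 (Signed sums).** *Let $u_1,\dots,u_m$ lie in the unit ball of a seminormed space of dimension at most $d$. Then some $u_j$ is within $\zeta$ of a signed sum of $u_1,\dots,u_{j-1}$.*

*Proof.* The $2^m$ subset sums lie in the ball of radius $m$. Comparing volumes in the quotient by the null space, this ball contains at most $(1+2m/\zeta)^d<2^m$ points at mutual distances above $\zeta$. So two distinct subsets have sums within $\zeta$. Let $j$ be the largest index in their symmetric difference. ∎

**Exploration Phase.** Let $\mathcal E$ be the event that, in every round of Algorithm 1 and at every step,
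$$
\hat\nu_h[g]\le q\,\nu_h[g]+\xi,\qquad \nu_h[g]\le q\,\hat\nu_h[g]+\xi\tag{5}
$$
for all tests $g$, and for all functions $g=\mathbf 1_Bf_h$ and $g=\mathbf 1_Bv_{h+1}(y)$ that can occur in (2).

**Lemma 2 (The good event).** $\Pr(\mathcal E)\ge1-\delta/2$.

*Proof.* Given earlier rounds, $X=n\hat\nu_h[g]$ is a sum of independent $[0,1]$-valued variables. For $s=1/H$,
$$
\mathbb Ee^{sX}\le e^{(s+s^2)\mathbb EX},\qquad \mathbb Ee^{-sX}\le e^{-s\mathbb EX/(1+s)}.
$$
By Markov's inequality, (5) fails with probability at most $2e^{-\iota}$. Take a union bound over $T$ rounds, $H$ steps, and at most $4(3|\mathcal F|)^{2m+2}$ functions. ∎

**Lemma 3 (Coverage).** *On $\mathcal E$, the final policies satisfy, for all $h$ and $u\in\mathcal U$,*
$$
\begin{aligned}
\text{(a)}\quad&\|u\|_{*,h}\le\kappa\big(\|u\|_h+n^{-1/2}\big),\\
\text{(b)}\quad&\|u\|_h\le\kappa\big(\|u\|_{*,h}+n^{-1/2}\big),\\
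\text{(c)}\quad&\|u\|_{*,h}\le\kappa\big(\nu_h[u^2]^{1/2}+n^{-1/2}\big).
\end{aligned}
$$

*Proof.* *Step 1: optimism.* Fix $\bar h$ and $\psi$. Working backwards, let $f_h$ be the upper approximant of $\mathbb P_hv_{h+1}$. Then $v_1(x_1)\ge\sup_\pi\mathbb E_\pi\psi(x_{\bar h})$. This candidate is plausible, because (5) and $q\le2$ give
$$
\hat\nu_h[\mathbf 1_Bf_h]\le q\,\nu_h[\mathbf 1_Bv_{h+1}(y)]+2qT\zeta+\xi\le q^2\hat\nu_h[\mathbf 1_Bv_{h+1}(y)]+5\xi.
$$

*Step 2: plausible candidates have small excess.* Take any plausible candidate, and let $f_h'$ be the upper approximant of $\mathbb P_hv_{h+1}$. Apply (5), then (2) with $f'=f_h'$, then (5) again:
$$
\nu_h[\mathbf 1_Bf_h]\le q^3\hat\nu_h[\mathbf 1_Bv_{h+1}(y)]+11\xi\le q^4\nu_h[\mathbf 1_Bf_h']+19\xi.
$$
That is, $\nu_h[(f_h-q^4f_h')_+]\le19\xi$. Put $e_h(x)=\max_a(f_h-q^4f_h')_+(x,a)\in[0,1]$. Since the recorded action is uniform, $\nu_h[e_h]\le19A\xi$.

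The candidate's greedy policy $\pi$ satisfies
$$
v_h(x)\le e_h(x)+q^4\big(\mathbb P_hv_{h+1}(x,\pi_h(x))+2\zeta\big).
$$
Unrolling this and using $q^{4H}<55$ gives
$$
v_1(x_1)\le55\Big(\mathbb E_\pi\psi(x_{\bar h})+\sum_{h<\bar h}\mathbb E_\pi e_h(x_h)+2H\zeta\Big).\tag{6}
$$

*Step 3: termination.* Call $\pi$ *dominated at step $h$* if $\mathbb E_\pi g(x_h)\le\nu_h[g]+\zeta$ for all $g:\mathcal S\to[0,1]$. If $\pi$ is dominated at every step, then (5) and (6) yield
$$
v_1(x_1)\le55\big(2\hat\nu_{\bar h}[\psi]+\xi+19AH\xi+3H\zeta\big)\le110\,\hat\nu_{\bar h}[\psi]+1210AH\xi.
$$
So every successful search produces a policy that is undominated at some step.

Suppose all $T=Hm$ searches succeed. Then $m$ of these policies are undominated, in their own rounds, at a common step $h$. The laws of $x_h$ lie in a space of dimension at most $d$ and have $\ell_1$ norm one. By Lemma 1, one of these $m$ laws is within $\zeta$ of a signed sum of earlier ones. That policy is dominated, a contradiction. Hence the final search fails.

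*Step 4: conclusion.* By Step 1 and the failure of the final search,
$$
\|u\|_{*,h}^2\le110\|u\|_h^2+1210AHM\xi.
$$
By (5), $\|u\|_h^2\le2\nu_h[\max_au^2]+M\xi$. Moreover, $\nu_h[\max_au^2]$ is at most both $T\|u\|_{*,h}^2$ and $A\,\nu_h[u^2]$. All three claims follow from $\kappa^2/n=1320AHM\xi$ and $\kappa^2\ge\max\{220A,2T\}$. ∎

**Planning for One Reward.** From now on, condition on all data other than the holdout, and assume $\mathcal E$. For a reward $r$, let $f_h^*=\mathbb P_hV_{h+1}^*$. Fix $f_h^r\in\mathcal F_{\phi_h^*}$ uniformly within $\zeta$ of $f_h^*$, depending only on $r$ and the kernels. Call the holdout *accurate for $r$* if the estimates (3) satisfy
$$
\|\hat f_h-f_h^*\|_{*,h}\le\eta\quad\text{and}\quad\|\hat f_h-f_h^r\|_h\le\eta\qquad\text{for all }h.
$$

**Lemma 4 (Regression).** *For any $\lambda\ge1$, with $\eta$ defined from it as in Section 3, the holdout is accurate for a fixed reward with probability at least $1-H|\mathcal F|e^{-\lambda}$.*

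*Proof.* The function $\hat V_{h+1}$ is independent of the records for step $h$, so condition on it. Put $f^0=\mathbb P_h\hat V_{h+1}$, and choose $\bar f\in\mathcal F$ uniformly within $\zeta$ of $f^0$. For a record with $Y=\hat V_{h+1}(y)$, define
$$
Z_f=(f-Y)^2-(f^0-Y)^2=(f-f^0)(f+f^0-2Y).
$$
We have $\mathbb EZ_f=\mathbb E(f-f^0)^2$, $|Z_f|\le6d$ and $\mathbb EZ_f^2\le9d\,\mathbb EZ_f$. Thus $\mathbb Ee^{-sZ_f}\le e^{-s\mathbb EZ_f/2}$ for $s=1/(18d)$. With probability at least $1-|\mathcal F|e^{-\lambda}$, every $f\in\mathcal F$ therefore satisfies
$$
n\,\nu_h[(f-f^0)^2]\le2\sum Z_f+36d\lambda.
$$
Since $\sum Z_{\hat f_h}\le\sum Z_{\bar f}\le3\zeta\cdot Tn=3T$, we obtain $\nu_h[(\hat f_h-f^0)^2]\le42\sigma^2$, where $\sigma=\sqrt{Td\lambda/n}$. Applying Lemma 3(c) to $\hat f_h-\bar f$ gives
$$
\|\hat f_h-f^0\|_{*,h}\le\kappa\big(\sqrt{42}\,\sigma+\sqrt T\zeta+n^{-1/2}\big)+\zeta\le10\kappa\sigma.
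$$

For $h<H$, we have $|\hat V_{h+1}-V_{h+1}^*|\le\max_a|\hat f_{h+1}-f_{h+1}^*|$. Use Jensen's inequality, and change the policy at step $h$ to take the maximizing action. This gives
$$
\|f^0-f_h^*\|_{*,h}\le\|\hat f_{h+1}-f_{h+1}^*\|_{*,h+1}.
$$
At $h=H$ we have $f^0=f_H^*=0$. By induction, $\|\hat f_h-f_h^*\|_{*,h}\le10H\kappa\sigma\le\eta$. Finally, Lemma 3(b) gives
$$
\|\hat f_h-f_h^r\|_h\le\kappa(10H\kappa\sigma+\zeta+n^{-1/2})\le\eta.\qquad∎
$$

*Proof of Theorem 3.* Take $\lambda=\log(4NH|\mathcal F|/\delta)$. By Lemmas 2 and 4, the holdout is accurate for all $N$ rewards with probability at least $1-\delta$. The greedy action $a$ satisfies
$$
\mathrm{gap}_h(x,a)\le2\max_{a'}|\hat f_h-f_h^*|(x,a').\tag{7}
$$
By (1), the planning error is at most $2H\eta$. If the reward has gap $\rho$, then $\mathrm{gap}_h\le\mathrm{gap}_h^2/\rho$, so the error is also at most $4H\eta^2/\rho$. It remains to substitute $\eta$ and use $K=O(H^3d^2n\log^2(2dK))$. ∎

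**Planning for Adaptive Rewards.** We now use the value of $\lambda$ from Section 3. Put
$$
p=(224\,m^2\kappa\eta/\rho)^2.
$$
We will bound the sum in Theorem 1 by $3Hp$. If $n\le16/\rho$, then $p>1$ and this is trivial. So assume $\zeta<\rho/16$.

Suppose the holdout is accurate for the current reward and case 1 does not apply. The selected function $g$ then satisfies
$$
\|g-f_h^r\|_h\le(m+2)\eta.\tag{8}
$$
If $\phi_h^*$ vouches for $x$, then (4) and (8) give $\max_a|g-f_h^*|(x,a)\le\rho/16+\zeta<\rho/8$. Therefore
$$
|\Delta_g(x,a)-\mathrm{gap}_h(x,a)|<\rho/4\qquad\text{whenever }\phi_h^*\text{ vouches for }x.\tag{9}
$$

**Lemma 5 (Reusing the holdout).** *With probability at least $1-\delta/2$, the holdout is accurate for all of $r^1,\dots,r^N$, and every dictionary has fewer than $m$ entries throughout.*

*Proof.* We first establish three facts about any initial sequence of tasks for which the holdout is accurate.

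*Few new directions.* Suppose $m$ functions are appended to $G_h$. Each is within $\eta$ of its function $f_h^r$. These functions lie in the span of the coordinates of $\phi_h^*$ and have seminorm at most $2\sqrt T$. By Lemma 1, one of them is within $2\sqrt T\zeta\le\eta$ of a signed sum of the earlier ones. The corresponding dictionary entry is then within $(m+1)\eta$ of a signed sum of earlier entries. This contradicts the condition of case 1.

*Few near-ties.* If the reward has gap $\rho$, then (9) excludes $\Delta_g(x,a)\in[\rho/4,3\rho/4]$ at every state for which $\phi_h^*$ vouches. So $\phi_h^*$ can be deleted only on a reward without gap $\rho$, and the pool is refilled at most $L$ times. Each near-tie deletes at least half of the pool. There are thus at most $(L+1)(1+\log_2|\Phi|)$ near-ties at each step, and at most $J$ updates in total.

*Regular outputs do not need the holdout.* Let $g^\circ$ minimize $\|g'-f_h^r\|_h$ over $g'\in\langle G_h\rangle$. Given the dictionary and the reward, $g^\circ$ is defined without the holdout. In the regular case, (8) gives $\|g-g^\circ\|_h\le2(m+2)\eta$. Some map vouches for each trusted state, so (4) gives $|\Delta_g-\Delta_{g^\circ}|\le\rho/8$ there. Since $\Delta_g\notin[\rho/4,3\rho/4]$ at these states, the conditions $\Delta_g\le\rho/2$ and $\Delta_{g^\circ}\le\rho/2$ are equivalent. Hence $\pi_g=\pi_{g^\circ}$ at *every* state, including those where the rule is sub-optimal.

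Now fix the designer's random seed. An *update record* is a list of at most $J$ triples $(t,h,f)\in[N]\times[H]\times\mathcal F$ with distinct pairs $(t,h)$. Each record defines a replay of the interaction with the designer:

- At a listed pair $(t,h)$, apply the three cases of Algorithm 2 with $f$ in place of $\hat f_h$.
- At an unlisted pair, output $\pi_{g^\circ}$ and leave the dictionary and pool unchanged.

Let $\mathcal R^\circ$ be the set of rewards that occur in any replay. It does not depend on the holdout, and $|\mathcal R^\circ|\le N(2NH|\mathcal F|)^J$. By Lemma 4 and the choice of $\lambda$, the holdout is accurate for all of $\mathcal R^\circ$ with probability at least $1-\delta/2$.

On this event, we show by induction that $r^t\in\mathcal R^\circ$. Suppose this holds for all earlier tasks. By the first two facts, their updates form a valid record. By the third, the replay of that record reproduces $\pi^1,\dots,\pi^{t-1}$. The designer therefore issues the same reward $r^t$ in the replay, so $r^t\in\mathcal R^\circ$. ∎

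**Lemma 6 (Most states are trusted).** *Suppose $|G_h|\le m$. For every policy $\pi$ and every $\phi\in\Phi$,*
$$
\Pr\nolimits_\pi\{\phi\text{ does not vouch for }x_h\}\le p.
$$
*For every nonempty pool, $\Pr_\pi\{x_h\text{ is not trusted}\}\le2p$.*

*Proof.* Let $\mathcal D\subseteq\mathcal U$ be the finite set of differences $u-u'$ that satisfy the hypothesis of (4). Its span has dimension $D\le m+d\le2m$. Choose a basis $u_1,\dots,u_D$ from $\mathcal D$ whose determinant has the largest absolute value. By Cramer's rule, every member of $\mathcal D$ is a combination of this basis with coefficients in $[-1,1]$.

If $\phi$ does not vouch for $x$, it follows that $\sum_i\max_a|u_i(x,a)|>\rho/16$. Lemma 3(a) gives $\|u_i\|_{*,h}\le\kappa(2m+5)\eta\le7m\kappa\eta$. By the inequalities of Markov and Minkowski, the probability in question is at most
$$
\big(16\cdot2m\cdot7m\kappa\eta/\rho\big)^2=p.
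$$
Averaging over the pool, the expected fraction of maps that do not vouch for $x_h$ is at most $p$. Markov's inequality gives the second claim. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 5, and fix $t$ and $h$.

If the planner makes an update, it outputs the greedy rule. By (7) and Markov's inequality, this rule takes an action with gap at least $\rho$ with probability at most $4\eta^2/\rho^2\le p$.

In the regular case, suppose that $x_h$ is trusted and that $\phi_h^*$ vouches for it. By (9), the selected action has gap below $3\rho/4$. By Lemma 6, these two conditions fail with probability at most $3p$.

Summing over $h$ gives the bound
$$
3Hp=O\Big(\frac{H^3m^4\kappa^6Td\,\lambda}{\rho^2n}\Big).
$$
The quantities $m$, $\kappa$, $T$, $K/n$ and $\lambda/((L+1)\log(2N))$ are all bounded by polynomials in $d$, $A$, $H$ and $\log(2|\Phi|K/\delta)$. This proves the first claim. The second follows from (1), because $\mathrm{gap}_h\le\mathbf 1\{\mathrm{gap}_h\ge\rho\}$ for a reward with gap $\rho$. ∎

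## B PROOF OF THE LOWER BOUND (THEOREM 2)

The notation in this appendix is separate from that of Appendix A. Put
$$
\gamma=33\epsilon,\qquad \beta_0=8\rho\le\tfrac14,\qquad u=\rho^2\sqrt N,\qquad n=\frac{\log(1+u)}{256\rho^2}.
$$
We defeat every agent with $K\le n/(16\gamma)$. Choose an integer $U\ge4n$ such that $2Ne^{-U\beta_0^2/32}\le1/16$.

**The Environment.** The states are $x_1$, a decision state $x_\circ$, a sink $x_\perp$, and all pairs $(i,k)\in[U]\times\{\pm1\}^N$. The actions are $+$ and $-$. Draw independent uniform keys $k^{(1)},\dots,k^{(U)}\in\{\pm1\}^N$. The transitions are as follows.

- From $x_1$, either action leads to $x_\circ$ with probability $\gamma$, and to $x_\perp$ otherwise.
- From $(x_\circ,+)$, the next state is $(i,k^{(i)})$ for a uniform $i\in[U]$.
- Every other state-action pair leads to $x_\perp$.

The indicators of these three cases form a known feature map with $d=3$.

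For each episode, draw in advance whether it reaches $x_\circ$ and which index it would then see. Let $C$ be the set of indices belonging to episodes that reach $x_\circ$. The agent's data are independent of the keys outside $C$. Since $\mathbb E|C|\le\gamma K\le n/16$, we have $|C|\le n$ with probability at least $15/16$.

**The Designer.** Every index starts *active*, with score zero. Let $I_t$ be the active set at the start of round $t$. The round proceeds as follows.

1. With probability $1/2$, the round is a *check*, and $\beta$ is uniform on $\{-1/2,1/2\}$. Otherwise it is a *probe*, and $\beta$ is uniform on $\{\beta:\beta_0\le|\beta|\le1/2\}$.
2. Draw independent signs $b_1,\dots,b_U$ with mean $\beta$.
3. Issue the reward $r_1=r_2=0$ and
$$
r_3((i,k),\cdot)=\tfrac12+\tfrac12\mathbf 1\{i\in I_t\}\,b_i\,k_t^{(i)}k_t,
$$
with $r_3=1/2$ at the other three states.
4. Let $a=1$ if the returned policy plays $+$ at step $2$ in state $x_\circ$ with probability at least $1/2$. Let $a=-1$ otherwise.
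5. In a probe, add
$$
s_i=(1-2\beta_0)\,a\,\frac{b_i-\beta}{1-\beta^2}
$$
to the score of each active index. In a check, put $s_i=0$. Permanently deactivate every index whose score reaches $10\sqrt N$.

Note that $|s_i|\le2$. A *mistake* is a check with $a\ne\mathrm{sign}(\beta)$. We first analyze this designer, and then modify it so that its rewards always have gap $\rho$.

**What the Agent Can See.** Let $\mathcal H_t$ be the σ-field generated by:

- the agent's random seed and the draws made for the exploration episodes;
- the keys in $C$;
- all variables from earlier rounds;
- the current products $b_ik_t^{(i)}$ for $i\notin C$.

For $i\notin C$, the bit $k_t^{(i)}$ has not been used before. These products are therefore uniform and independent of the round's type, of $\beta$, and of $b$. Conditioning on $\mathcal H_t$ leaves the law in steps 1 and 2 unchanged, and makes $a$ a function of $(b_i)_{i\in C\cap I_t}$ alone.

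**A Mistake Is Likely.** Condition on a set $C$ with $|C|\le n$. Given $\mathcal H_t$, let $g(\beta)$ be the mean of $a$ when the signs have mean $\beta$. Differentiating the product distribution gives
$$
g'(\beta)=\mathbb E_\beta\Big[a\sum_{i\in C\cap I_t}\frac{b_i-\beta}{1-\beta^2}\Big].
$$
Define
$$
Z_t=\sum_{i\in C\cap I_t}s_i+4\cdot\mathbf 1\{\text{round }t\text{ is a mistake}\}.
$$
The conditional probability of a mistake is $(2-g(1/2)+g(-1/2))/8$. Hence
$$
\mathbb E[Z_t\mid\mathcal H_t]=\frac12\int_{\beta_0\le|\beta|\le1/2}g'(\beta)\,d\beta+\frac{2-g(1/2)+g(-1/2)}2=1-\frac{g(\beta_0)-g(-\beta_0)}2.
$$

The last expression is at least $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the laws of the visible signs at $\beta_0$ and at $-\beta_0$. Their Bhattacharyya coefficient is at least $(1-\beta_0^2)^{n/2}$. By the Cauchy–Schwarz inequality, $1-\mathrm{TV}$ is at least half the square of that coefficient. Thus
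$$
\mathbb E[Z_t\mid\mathcal H_t]\ge\tfrac12(1-\beta_0^2)^n\ge\tfrac12e^{-128\rho^2n}=\frac1{2\sqrt{1+u}}=:\theta.
$$

Since $a^2=1$ and the signs are independent given $\beta$, we also have $\mathbb E[Z_t^2\mid\mathcal H_t]\le n+8$. Apply Chebyshev's inequality to the centered martingale. With probability at least $15/16$,
$$
\sum_{t=1}^NZ_t\ge\theta N-4\sqrt{(n+8)N}.\tag{10}
$$

If there is no mistake, the left-hand side is the total final score of $C$. It is then at most $n(10\sqrt N+2)\le12n\sqrt N$. So (10) forces a mistake provided that
$$
\theta\sqrt N>12n+4\sqrt{n+8}.\tag{11}
$$
If $n\ge1$, the right-hand side of (11) is at most $24n$, while $\sqrt{1+u}\,\log(1+u)\le u$ gives $\theta\sqrt N\ge128n$. If $n<1$, the right-hand side is below $24$, while $\theta\sqrt N\ge30e^{-1/8}>24$. So (11) holds in both cases.

**The Rewards Have a Gap.** For $i\notin C$, the sign $b_i$ is independent of $a$ given $\mathcal H_t$ and $\beta$. Its score is therefore a martingale with variance at most $4N/3$. By Kolmogorov's inequality, $i$ is deactivated with probability at most $1/75$. By Markov's inequality, more than $U/4$ such indices are deactivated with probability below $1/16$. Outside that event, $|C|\le n$ implies $|I_t|\ge U/2$ in every round.

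By Hoeffding's inequality and the choice of $U$, with probability at least $15/16$,
$$
\Big|\sum_{i\in I_t}(b_i-\beta)\Big|\le U\beta_0/4\qquad\text{in every round}.
$$

The two actions can have different optimal values only at step $2$ in state $x_\circ$. There,
$$
Q_2^*(x_\circ,+)-Q_2^*(x_\circ,-)=\frac1{2U}\sum_{i\in I_t}b_i.
$$
On the events above, this difference has the sign of $\beta$ and absolute value at least $|\beta|/8\ge\rho$. In a check it is at least $1/16$. A mistake therefore causes a planning error of at least $\gamma/32>\epsilon$.

**Conclusion.** We excluded four events, each of probability at most $1/16$. So with probability at least $3/4$, all rewards have gap $\rho$ and some planning error exceeds $\epsilon$.

Finally, modify the designer so that it issues only zero rewards from the first time it would violate the gap condition. This designer has $L=0$, and it behaves identically on the event just described. Averaging over the keys gives one fixed kernel with the claimed failure probability. ∎

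## C EXPLORATION WITH A LOCAL SIMULATOR (THEOREM 4)

Take integers $n$ and $n'$, to be chosen below. Define $\zeta=1/n$ and $m$ as in Section 3.

**Finding the States.** Keep a list $C_h$ of state-action pairs for each step. A pair $z$ is *covered* at step $h$ if
$$
\Big\|\phi_h^*(z)-\sum_{z_j\in C_h}c_j(z)\,\phi_h^*(z_j)\Big\|_2\le\zeta
$$
for some coefficients $c_j(z)\in[-1,1]$. A state is covered if all its pairs are. For a covered pair and any $v:\mathcal S\to[0,1]$,
$$
\Big|\mathbb P_hv(z)-\sum_jc_j(z)\,\mathbb P_hv(z_j)\Big|\le\sqrt d\,\zeta.\tag{12}
$$
To *process* a state, go through its pairs and append each one that is not yet covered. Lemma 1 gives $|C_h|<m$.

Process $x_1$ at step $1$. Then, for $h=1,\dots,H-1$, take each $z\in C_h$ in turn. Draw groups of $n$ successors of $z$ and process them at step $h+1$, until a group causes no addition. This uses at most $2m$ groups per step.

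Put $\iota'=\log(4mH/\delta)$. If a successor is uncovered with probability above $\iota'/n$ when a group begins, that group causes no addition with probability at most $e^{-\iota'}$. The covered sets only grow. So with probability at least $1-\delta/2$, every listed pair at a step $h<H$ leads to an uncovered state with probability at most $\iota'/n$. By (12), every covered pair at such a step does so with probability at most
$$
\omega=(m\iota'+\sqrt d)/n.
$$
Condition on the lists and on this event.

**Planning.** Draw a holdout of $n'$ fresh successors for each listed pair. Given a reward, start from $\hat V_{H+1}=0$ and work backwards. On covered pairs, set
$$
\hat f_h(z)=\sum_jc_j(z)\,\hat{\mathbb P}_h\hat V_{h+1}(z_j),
$$
where $\hat{\mathbb P}_h$ denotes the holdout average. Define $\hat V_h$ as in (3) at covered states, and as zero elsewhere. At a covered state, return the first action with $\Delta_{\hat f_h}\le\rho/2$. Elsewhere, return action $1$.

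For a fixed reward, $\hat V_{h+1}$ is independent of the holdout for step $h$. By Hoeffding's inequality, with probability at least $1-\delta/(2N)$, all these averages have error at most
$$
\xi'=\sqrt{\log(4mHN/\delta)/(2n')}.
$$
Let $E_h$ be the largest value of $|\hat f_h-\mathbb P_hV_{h+1}^*|$ over covered pairs. Then $E_H=0$, and (12) gives
$$
E_h\le m\xi'+\sqrt d\,\zeta+\omega+E_{h+1},\qquad\text{so}\qquad E_h\le H(m\xi'+2\omega).
$$

Choose $n$ and $n'$ so that $H\omega\le\min\{\epsilon,\rho/20\}$ and $Hm\xi'\le\rho/10$. Then $E_h\le\rho/5$. For a reward with gap $\rho$, the planner therefore returns the first optimal action at every covered state, and action $1$ elsewhere. Call this policy $\pi^r$. It is defined without the holdout. Its planning error is at most the probability of reaching an uncovered state, which is at most $H\omega\le\epsilon$.

Fix the designer's seed, and consider the $N$ rewards it would issue if every answer were $\pi^r$. This sequence does not depend on the holdout. By a union bound, with probability at least $1-\delta/2$ the planner returns $\pi^r$ for every reward in the sequence that has gap $\rho$. By induction on $t$, the actual interaction then follows this sequence.

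The number of transitions used is at most
$$
2mHn+mHn'=\widetilde O\Big(\frac{d^2H^2}{\epsilon}+\frac{d^3H^3\log(2N)}{\rho^2}\Big).\qquad∎
$$
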